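# Jointly Trained Neural Networks Generically Collapse to Two Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** General guarantees that two-layer networks learn a hidden subspace rely on staged training, which is commonly regarded as a convenience of the analysis. We show that it cannot simply be dropped. We study gradient flow on all parameters of a two-layer ReLU network, with any positive weight decay and a small balanced initialization, for Gaussian inputs and targets $f^\star(x)=g(Ux)$, where $U:\mathbb R^d\to\mathbb R^r$ and $r\ge3$.

For every $\varepsilon>0$ there is an *open and dense* set of centered links $g\in L^2$ for which the network stays within $\varepsilon$ of a network with *two neurons* for all time. This holds for every width up to $e^{cd}$ and every sample size $n\ge Cd$, including $n=\infty$. The hidden layer then captures at most two of the $r$ relevant directions, and its features do not transfer. The set contains polynomials with a well-conditioned expected Hessian, which layer-wise training is known to learn from $\tilde O(d^2)$ samples. We also give an open set of targets on which joint training learns almost nothing at every weight decay, including zero.

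## 1 Introduction

Multi-index models are the standard setting in which neural networks provably outperform kernels. Damian, Lee and Soltanolkotabi [1] showed that if $g$ is a polynomial with a non-degenerate expected Hessian, then one gradient step on the hidden layer produces features that span the relevant subspace. A head trained on these features learns the target, and a new head learns any other polynomial on the same subspace. Later work has weakened the assumptions and reduced the sample size to nearly linear in $d$ [2–5].

These guarantees train one layer at a time, whereas networks are normally trained end to end. Extending the result to joint training is posed as an open direction in [1], and there are good reasons to expect such an extension. At infinite width, gradient flow can converge only to global minimizers under suitable conditions [6]. Small initialization is thought to favor feature learning. A typical target also has nonzero linear and quadratic Hermite components, which places it in the easiest class of the existing theory. This suggests the following question:

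> Does a wide network, trained end to end from small initialization, learn the representation of a typical low-dimensional target?

We show that the answer is no when "typical" is meant in the topological sense. Our results are the following.

1. **Generic Collapse:** For an open and dense set of targets, a network of width up to $e^{cd}$ never does appreciably better than two neurons (Theorem 1). In particular, every centered target is arbitrarily close to one on which overparameterization gives no benefit.
2. **Separation from Layer-wise Training:** There is an open set of polynomials, satisfying the assumptions of [1] with condition number at most 2, on which joint training explains at most about $2/r$ of the variance (Corollary 1).
3. **Failure of Transfer:** On these targets, retraining the head cannot fit even the squared norm on the relevant subspace (Corollary 1).
4. **No Weight Decay:** On a nonempty open set of targets, the output stays near zero at every weight decay $\lambda\ge0$ (Theorem 2).

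## 2 Setup

### 2.1 Input Distribution and Target Function

Let $x\sim N(0,I_d)$, let $U\in\mathbb R^{r\times d}$ have orthonormal rows, and write $z=Ux$. Throughout, $r\ge3$ is fixed. The target is $f^\star(x)=g(z)$, where $g$ belongs to the space $L^2_0$ of square-integrable functions with Gaussian mean zero. We observe $n$ independent samples with $y_i=f^\star(x_i)+\epsilon_i$, where $\epsilon_i$ is independent noise, uniform on $\{\pm\varsigma\}$. The case $n=\infty$ denotes the population loss.

The non-degeneracy assumption of [1] is that $H=\mathbb E[\nabla^2g]=\mathbb E[g(z)(zz^\top-I)]$ is invertible. Its strength is measured by $\kappa=\|H^{-1}\|/\sqrt r$. This assumption holds on an open and dense subset of $L^2_0$.

### 2.2 The Network and Loss

Write $\tilde x=(x,1)$, $\theta_j=(w_j,b_j)$ and $\sigma(t)=\max(t,0)$. The network and the loss are
$$f(x)=\sum_{j=1}^m a_j\sigma(\theta_j\cdot\tilde x),\qquad \mathcal L=\tfrac12\hat{\mathbb E}(f(x)-y)^2+\tfrac\lambda2\sum_{j}(a_j^2+|\theta_j|^2),$$
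where $\hat{\mathbb E}$ is the sample average. We use a balanced mean-field initialization of scale $\delta>0$:
$$a_j=s_j\sqrt{\delta/m},\qquad w_j\sim\sqrt{\delta/m}\cdot\mathrm{Unif}(S^{d-1}),\qquad b_j=0 .$$
Here $m$ is even and half of the signs $s_j\in\{\pm\}$ are positive. The $w_j$ need not be independent, so the paired initialization of [1] is allowed.

### 2.3 Notation

We write $\|\cdot\|$ for the Gaussian $L^2$ norm of a function, $\sigma_u=\sigma(u\cdot\tilde x)$ and $\mathbf 1_u=\mathbf 1\{u\cdot\tilde x>0\}$. Neuron $j$ has *direction* $u_j=\theta_j/|\theta_j|$ and *mass* $M_j=a_j^2$. The set of networks with two neurons is $\mathcal N_2$. A set is *residual* if it contains a countable intersection of open dense sets. Constants $c,C>0$ may depend on the link and on fixed parameters such as $r,\lambda,\varepsilon,\varsigma$. They never depend on $d,m,n,\delta$ or time.

## 3 Main Results

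The training procedure has a single stage.

> **Algorithm 1 (joint training).** Initialize as in Section 2.2 and run gradient flow on $\mathcal L$ in all parameters:
> $$\dot a_j=\theta_j\cdot G_j-\lambda a_j,\qquad\dot\theta_j=a_jG_j-\lambda\theta_j,\qquad G_j=\hat{\mathbb E}[(y-f(x))\sigma'(\theta_j\cdot\tilde x)\tilde x].$$

Our statements hold for every absolutely continuous solution, with arbitrary choices of $\sigma'(0)\in[0,1]$. We write $f_t$ for the network at time $t$.

**Theorem 1.** *Let $\lambda>0$ and $\varepsilon>0$. There is an open and dense set $\mathcal U\subset L^2_0$ such that each $g\in\mathcal U$ has constants $c,C$ with the following property. If*
$$d\ge C,\qquad Cd\le n\le\infty,\qquad m\le e^{cd},\qquad\delta\le c,\tag{$*$}$$
*then, with probability at least $0.99$:*

1. *For every $t\ge C$ there are unit vectors $\bar u_+(t),\bar u_-(t)$ such that $|u_j(t)-\bar u_{s_j}(t)|\le\varepsilon$ for all $j$.*
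2. *For every $t\ge0$ we have $\operatorname{dist}(f_t,\mathcal N_2)\le\varepsilon$, and hence*
$$\|f_t-f^\star\|\ \ge\ \operatorname{dist}(f^\star,\mathcal N_2)-\varepsilon .$$

*Moreover, $\mathcal U$ contains a set $\mathcal P$ of polynomials that is dense in $L^2_0$ and is open among the centered polynomials of degree at most $p$, for each $p$. If $g\in\mathcal P$ and $n=\infty$, then all directions of the same sign converge to one limit, and $f_t$ converges to an element of $\mathcal N_2$.*

The threshold on $\delta$ is a constant, so the theorem covers every schedule with $\delta\to0$ as $d\to\infty$.

Because $\mathcal U$ is dense, no hypothesis that is open in $L^2_0$ can guarantee that this regime beats two neurons. Such hypotheses include information exponent one, a full-rank or definite expected Hessian, a strict bound on $\kappa$, and closeness to a centered teacher network.

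We next apply the theorem near the simplest target of rank $r$,
$$g_0(z)=(|z|^2-r)/\sqrt{2r},\qquad\|g_0\|=1 .$$

**Corollary 1.** *Let $\lambda>0$ and $0<\varepsilon\le1/(4\sqrt r)$. For some $p$, there is a nonempty open set of centered polynomials $g$ of degree at most $p$, all with $\|g-g_0\|<\varepsilon$ and $\kappa\le2$, for which the following holds under $(*)$ with probability at least $0.99$.*

1. *At all times, $\|f_t-f^\star\|\ge\sqrt{1-2/r}-2\varepsilon$.*
2. *For $t\ge C$, every head $\sum_jc_j\sigma_{u_j(t)}$ is at distance at least $\sqrt{1-2/r}-\varepsilon\sum_j|c_j|$ from $g_0(Ux)$.*
3. *If $n=\infty$, every measurable function of the limiting features $\sigma_{u_j(\infty)}$ is at distance at least $\sqrt{1-2/r}$ from $g_0(Ux)$.*

By [1, Theorems 1 and 3], layer-wise training learns these polynomials from $\tilde O(d^2)$ samples at polylogarithmic width, and its features transfer to $g_0$.

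The obstacle in Corollary 1 is optimization. A fixed finite network approximates $g_0$ to within $\varepsilon$, so for small $\lambda$ and large constant $m$ the minimum of the regularized population loss is at most $\varsigma^2/2+3\varepsilon^2$. The next theorem shows that failure also occurs with no regularization.

**Theorem 2.** *For every $\varepsilon>0$ there is a centered polynomial of norm one with invertible $H$, and a neighborhood of it in $L^2_0$, with the following property. For each $g$ in this neighborhood, under $(*)$ with constants independent of $\lambda$, with probability at least $0.99$,*
$$\|f_t\|\le\varepsilon\qquad\text{for all }t\ge0\text{ and all }\lambda\ge0 .$$

## 4 Related work

The layer-wise approach of [1] has counterparts for staircase targets [2], several large steps [3] and reused batches [4]. Zhang, Wang, Fu and Lee [5] reach $d^{1+o(1)}$ samples for non-degenerate polynomial multi-index models, again one layer at a time.

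Guarantees for interacting neurons at polynomial width concern structured targets. Examples are certain single-index models [7, 8], orthogonal additive models under a slightly modified flow [9], and linear targets [10]. Global convergence results such as [6] require an initial distribution that covers all directions. There is no conflict with Theorem 1, since $e^{cd}$ random neurons all start nearly orthogonal to the relevant subspace.

The alignment of small neurons was described by Maennel, Bousquet and Gelly [11]. Comparisons between a wide network and a few effective neurons appear in [12, 13]. The closest earlier result is due to Boursier and Flammarion [14]. They prove that alignment makes arbitrarily wide ReLU networks converge to a spurious stationary point on an open set of three-point datasets. Spurious local minima are also exhibited in [15, 16], and [17] proves slow mean-field convergence for some high-dimensional Lipschitz targets. These works show that bad instances exist. To our knowledge, Theorem 1 is the first result showing that they are open and dense. It applies to the whole trajectory from random initialization, with unlimited Gaussian data.

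Whether a cluster of identical neurons splits is decided by a Hessian, as observed by Fukumizu and Amari [18] and used algorithmically in [19]. Li, Li, Wu and Wang [20] study splitting for a two-neuron teacher. We use the same criterion, and show that an arbitrarily small $L^2$ change in the target can prevent splitting.

Our argument for avoiding saddles follows the Kupka–Smale and Melnikov methods [21, 22], in the form used for restricted classes of perturbations in [23]. The difficulty here is that only the target may be perturbed. It acts on both neurons at all times, so its effects at different times might cancel.

## 5 Proof Sketches

### 5.1 Proof of Theorem 1

Define the *potential* of a function $h$ by $\Phi_h(u)=\mathbb E[h\,\sigma_u]$. A neuron of sign $s$ performs gradient ascent on $s\Phi_{g-f_t}$ over the unit sphere. At initialization all neurons have almost the same relevant coordinates, namely zero. While their masses are small they therefore follow just two curves, one for each sign, and form two clusters.

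The clusters then behave like a two-neuron network. The faster one grows and settles, after which the other may grow. The motion passes near at most three equilibria and spends bounded time between them. A cluster can therefore split only during the long waits near an equilibrium. We rule this out in two steps.

*First, the equilibria can be made stable for the neurons in motion.* Suppose the two-neuron trajectory converged to a saddle for all targets in a ball. Differentiating in the target gives a nonzero solution of the adjoint equation whose integral against the gradient of every potential vanishes. Inverting the cosine transform lets us replace potentials by localized test functions. We show that the trajectory generically never returns to its starting directions, and test functions supported near these directions force the adjoint solution to vanish.

*Second, the clusters can be made to contract.* We add to the target a ripple of height $K$ and width $\ell$ along the kink of each limiting neuron. Its $L^2$ norm is $O(K\sqrt\ell)$, so it barely affects the trajectory. The Hessian of a potential is an integral over the kink, and it decreases by order $K$. For large $K$ this pulls the neurons of each cluster together.

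The resulting behavior tolerates any uniformly small error in the gradients. Both an $L^2$-small change of target and a sample of size $Cd$ cause such errors. This gives openness and the finite-sample statement.

### 5.2 Proof of Theorem 2

We use ripples of height $K/\ell$ at the first two alignment directions. They create wells in the potential that are shallow but steep, and the neurons never leave them. The ripples carry almost all the variance of the target, so the output is negligible in comparison.

## 6 Discussion and Future Work

From small initialization, end-to-end gradient flow generically makes no use of width. The non-degeneracy condition that suffices for layer-wise training therefore does not suffice for joint training.

Our notion of genericity is topological and the constants are not explicit. The polynomials in $\mathcal P$ may have high degree, and we do not claim that failure is typical at a fixed low degree. Theorem 1 uses $\lambda>0$ to keep two-neuron trajectories bounded and equilibria isolated. For $\lambda=0$ we prove failure only on an open set.

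It would also be useful to know which change to Algorithm 1 restores learning. The algorithm of [1] removes the linear part of the labels, takes one large step, resamples the biases and freezes the features. Our results do not say which of these is essential. They also do not cover large random biases, unbalanced initialization or discrete steps.

## References

[1] A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.

[2] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT 2022.

[3] Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR 2024.

[4] J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.

[5] B. Zhang, Z. Wang, H. Fu, J. D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.

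[6] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.

[7] A. Mahankali et al. Beyond NTK with vanilla gradient descent. arXiv:2306.16361.

[8] M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.

[9] M. Zhou, W. Xu, S. S. Du, M. Fazel. Learning orthogonal multi-index models beyond small initialization. arXiv:2609.10879.

[10] B. Tinaz, C. Xie, M. Soltanolkotabi. When both layers learn. arXiv:2606.04476.

[11] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

[12] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. NeurIPS 2021.

[13] N. Tsoy, N. Konstantinov. Simplicity bias of two-layer networks beyond linearly separable data. ICML 2024.

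[14] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR 2025.

[15] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML 2018.

[16] T. Ding, D. Li, R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. Math. Oper. Res. 2022.

[17] S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? arXiv:2005.10815.

[18] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 2000.

[19] Q. Liu, L. Wu, D. Wang. Splitting steepest descent for growing neural architectures. NeurIPS 2019.

[20] B. Li, M. Li, D. Wu, T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.

[21] R. Abraham, J. Robbin. *Transversal Mappings and Flows*. 1967.

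[22] K. Palmer. Exponential dichotomies and transversal homoclinic points. J. Differential Equations 1984.

[23] P. Brunovský, P. Poláčik. The Morse–Smale structure of a generic reaction–diffusion equation in higher space dimension. J. Differential Equations 1997.

[24] M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.

[25] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Section 3.5.

## Appendix A Proofs

Appendix E contains the facts about potentials (Lemmas 10–13) and the classical results (T1)–(T5) used below. In this appendix $\lambda>0$.

### A.1 Directions and Masses

The potential $\Phi_h(\theta)=\mathbb E[h\sigma_\theta]$ is positively 1-homogeneous, with gradient $\mathbb E[h\mathbf 1_\theta\tilde x]$. Since $\mathbb E[\tilde x\tilde x^\top]=I$,
$$|\nabla\Phi_h|\le\|h\|,\qquad\|\sigma_u-\sigma_{u'}\|\le|u-u'|.\tag1$$
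Let $P$ denote projection onto the tangent space of the unit sphere at the point under consideration.

The quantity $a_j^2-|\theta_j|^2$ has derivative $-2\lambda$ times itself, so it remains zero. Hence $|\dot a_j|\le(|G_j|+\lambda)|a_j|$ and no sign changes. We obtain $f=\sum_js_jM_j\sigma_{u_j}$ and
$$\dot u_j=s_jPG_j,\qquad\dot M_j=2M_j(s_ju_j\cdot G_j-\lambda).\tag2$$

Call the data *$\eta$-accurate for $g$* if, for all unit vectors $u,u'$ and all choices of $\sigma'(0)$,
$$|\hat{\mathbb E}[y\sigma'(u\cdot\tilde x)\tilde x]-\nabla\Phi_g(u)|\le\eta,\qquad|\hat{\mathbb E}[\sigma_{u'}\sigma'(u\cdot\tilde x)\tilde x]-\nabla\Phi_{\sigma_{u'}}(u)|\le\eta .$$
With $M=\sum_jM_j$, this implies
$$|G_j-\nabla\Phi_{g-f}(u_j)|\le\eta(1+M).\tag3$$

Let $S^r$ consist of the unit vectors $(v,b)$ whose weight $v$ lies in the relevant subspace. Adding one irrelevant coordinate gives a sphere $S^{r+1}=\{(v,\rho,b)\}$. Every point of $S^d$ lies in a copy of $S^{r+1}$. If $h$ depends only on $z$, then $\Phi_h$ is the same on all copies and its spherical gradient is tangent to them. This is why our constants do not depend on $d$. We write $\tilde z=(z,1)$, and call $\pm\mathbf e=(0,\dots,0,\pm1)$ the *poles*.

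Let $\mathcal W$ be the separable Hilbert space of $g\in L^2_0$ with $\|g\|_{\mathcal W}^2=\|g\|^2+\|\nabla g\|^2<\infty$. Centered polynomials are dense in $\mathcal W$, and $\mathcal W$ is dense in $L^2_0$.

### A.2 The Two-Neuron System

Let $q=(u_+,M_+,u_-,M_-)$ range over $\mathcal X=(S^r\times[0,\infty))^2$. Put
$$f_q=M_+\sigma_{u_+}-M_-\sigma_{u_-},\qquad R=g-f_q,\qquad\alpha_s(q)=s\Phi_R(u_s)-\lambda .$$
The two-neuron system is
$$\dot u_s=sP\nabla\Phi_R(u_s),\qquad\dot M_s=2\alpha_s(q)M_s\qquad(s=\pm).\tag4$$
By Lemma 10 this vector field is $C^1$ in $(g,q)\in\mathcal W\times\mathcal X$. The energy $\mathcal E=\frac12\|R\|^2+\lambda(M_++M_-)$ satisfies
$$\dot{\mathcal E}=-\sum_sM_s\big(|\dot u_s|^2+2\alpha_s^2\big),$$
so forward orbits are bounded.

A neuron is *active* if its mass is positive and *dormant* otherwise. A *face* is $\mathcal X$ or a subset obtained by setting some masses to zero. Faces are invariant. A *sink* of a face is an equilibrium whose Jacobian along that face has only negative eigenvalues. For local arguments we extend (4) to negative masses.

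Suppose that a sink of a face $F$ has a dormant neuron with $\alpha_s>0$. Let $F'$ be the face obtained by freeing that mass. In $F'$ the equilibrium has a one-dimensional unstable manifold. We call its branch with positive mass the *leg* from the equilibrium.

**Definition 1.** An equilibrium is *firm* if, for both $s$, all eigenvalues of the spherical Hessian of $s\Phi_R$ on $S^{r+1}$ at $u_s$ are less than $-(M_++M_-)$. Here $R$ is held fixed. A firm equilibrium necessarily has $u_+\ne u_-$.

**Definition 2.** A link $g\in\mathcal W$ has an *itinerary* if the following holds, possibly after exchanging the roles of the two signs.

- **(I0)** For each $s$, the *ascent curve*, meaning gradient ascent of $s\Phi_g$ on $S^{r+1}$ from $(0,1,0)$, converges to some $u^0_s\in S^r$. The equilibrium $q^0=(u^0_+,0,u^0_-,0)$ is firm, and $\alpha_-(q^0)<\alpha_+(q^0)\ne0$. If $\alpha_+(q^0)<0$, the itinerary ends here.
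- **(I1)** The leg from $q^0$ in $\{M_-=0\}$ converges to a firm sink $q^1$ of that face, and $\alpha_-(q^1)\neq0$. If $\alpha_-(q^1)<0$, the itinerary ends here.
- **(I2)** The leg from $q^1$ in $\mathcal X$ converges to a firm sink $q^2$ of $\mathcal X$.

In each case the last equilibrium $q^k$ is a sink of $\mathcal X$.

**Persistence.** Any initial part of an itinerary survives replacing $g$ by $g+h$, provided that $\|h\|$ is small and $\Phi_h$ is $C^2$-small near the directions of its equilibria. Indeed, the field changes little in $C^1$ near these equilibria, so they persist together with their local invariant manifolds. By (1) the field changes little in $C^0$ everywhere, which controls the finite trips between them. In particular, having an itinerary is an open condition in $\mathcal W$.

### A.3 Wide Networks Follow an Itinerary

Fix an itinerary $q^0,\dots,q^k$. Choose $\vartheta\in(0,1)$, with $\alpha_-(q^0)<\vartheta\alpha_+(q^0)$ if $k\ge1$.

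**Lemma 1.** *Given neighborhoods $N_l$ of $q^l$, there are $\varepsilon_0,T,\bar M>0$ with the following property. Let $q(t)$ solve (4) with errors of size at most $\varepsilon_0$ added to $\alpha_\pm$. Suppose it starts with directions $u^0_\pm$ and masses $0<M_+\le\varepsilon_0$ and $0<M_-\le\varepsilon_0M_+^\vartheta$. Then its total mass is at most $\bar M$, and it spends time at most $T$ outside $\bigcup_lN_l$. If the errors tend to zero, then $q(t)\to q^k$.*

*Proof.* For $l<k$, the point $q^l$ is a sink of the face on which its dormant masses vanish. Let $y$ be coordinates on this face centered at $q^l$, and let $\mu$ be the mass freed on the next leg. In a suitable Euclidean norm,
$$\tfrac{d}{dt}|y|\le-c|y|+C(\mu+\varepsilon_0)$$
near $q^l$. For $l=0$ this uses $M_-\le\varepsilon_0$, which holds because $M_-/M_+^\vartheta$ decreases near $q^0$.

Choose a small box $\{|y|\le y_0,\ \mu\le\mu_0\}$ inside $N_l$ with $\mu_0\ll y_0$. For small $\varepsilon_0$, the path can leave it only through $\mu=\mu_0$, and $\dot\mu/\mu$ lies between two positive constants inside it.

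Near $q^k$ the same inequality holds on $\mathcal X$, without $\mu$ and with the current error in place of $\varepsilon_0$. Thus a small ball around $q^k$, which serves as the last box, is never left. The path converges to $q^k$ from there if the errors tend to zero.

Now take a sequence of paths with $\varepsilon_0\to0$ that lie in the $l$-th box at a time when $\mu\to0$. The time they take to exit tends to infinity. Shift each exit time to zero. By Arzelà–Ascoli, a subsequence converges locally uniformly to an exact orbit that lies in the box for all $t\le0$, and that has $M_-=0$ if $l=0$. This orbit is the leg.

The leg reaches the interior of the next box in a fixed time. Hence so does every path with small enough $\varepsilon_0$, and for $l=0$ it arrives with $M_-\to0$. Induction on $l$ completes the proof. ∎

**Lemma 2.** *Let $g$ have an itinerary and let $\varepsilon>0$. There are $\eta,\delta_0,T_0>0$ with the following property. Suppose the data are $\eta$-accurate for $g$, that $\delta\le\delta_0$, and that $|Uw_j|\le\eta|w_j|$ for all $j$ at initialization. Then conclusion 1 of Theorem 1 holds for $t\ge T_0$, and conclusion 2 holds for all $t$. If the data are $0$-accurate, then $u_j(t)\to u^k_{s_j}$ and $f_t\to f_{q^k}$.*

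*Proof.* **Alignment.** Given $\Delta_0>0$, choose $T_0$ such that both ascent curves are within $\Delta_0/2$ of their limits at time $T_0$. For small $\delta$, (2) and (3) show that the total mass $M_s$ of each sign stays between $\frac\delta2e^{-CT_0}$ and $\frac\delta2e^{CT_0}$ up to that time.

Each neuron starts within $2\eta$ of the point $(0,1,0)$ in some copy of $S^{r+1}$. It follows the Lipschitz field $s_jP\nabla\Phi_g$ with error at most $M+\eta(1+M)$. By Grönwall's inequality, $u_j(T_0)$ is within $\Delta_0$ of $u^0_{s_j}$ when $\eta$ and $\delta$ are small. Since $\vartheta<1$, small $\delta$ also gives the initial mass conditions of Lemma 1, and gives $\|f_t\|\le\varepsilon$ for $t\le T_0$.

**Comparison.** For $t\ge T_0$ let $\bar q=(\bar u_+,M_+,\bar u_-,M_-)$. Here $M_\pm$ are the true total masses, and $\bar u_\pm$ solve the direction equations of (4) starting from $u^0_\pm$. Let $\Delta(t)$ be the largest geodesic distance between a neuron $u_j$ and $\bar u_{s_j}$.

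By (1), $\|f_t-f_{\bar q}\|\le M\Delta$. Summing (2) over each sign shows that $\bar q$ solves (4) with errors at most $C(\Delta+\eta)$ in $\alpha_\pm$, as long as $M$ is bounded.

Both $u_j$ and $\bar u_{s_j}$ ascend $s_j\Phi_{g-f_{\bar q}}$, the former with error at most $M\Delta+\eta(1+M)$. Integrating the Hessian along the geodesic between them gives
$$\dot\Delta\le(\Lambda(t)+M)\Delta+\eta(1+M),$$
where $\Lambda(t)$ is the largest eigenvalue of these spherical Hessians along the geodesics. Each geodesic lies in a copy of $S^{r+1}$. By firmness we can therefore choose the $N_l$ and $\Delta_1>0$ so that $\Lambda+M\le-c$ whenever $\bar q\in\bigcup_lN_l$ and $\Delta\le\Delta_1$.

Take $\varepsilon_0,T,\bar M$ from Lemma 1. Decrease $\Delta_1$ and $\eta$ so that $C(\Delta_1+\eta)\le\varepsilon_0$ and $(\bar M+1)\Delta_1\le\varepsilon$. Up to the first time at which $\Delta=\Delta_1$ or $M=\bar M+1$, Lemma 1 applies (continue the path with zero errors afterwards), and $\Lambda+M\le C$. It gives $M\le\bar M$ and
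$$\Delta(t)\le e^{(C+c)T}\big(e^{-c(t-T_0)}\Delta_0+C\eta\big).$$
Choose $\Delta_0$, and then $\eta$ and $\delta_0$, so that the right side is below $\Delta_1$. That first time then never occurs, which proves both conclusions.

With $0$-accurate data the term $C\eta$ is absent. Then $\Delta\to0$, and $\bar q\to q^k$ by Lemma 1. ∎

It remains to show that links with an itinerary are dense in $L^2_0$.

### A.4 Generic Equilibria

Every potential has zero gradient at $-\mathbf e$. Call an equilibrium of (4) *admissible* if neither of its directions is $-\mathbf e$.

**Lemma 3.** *There is a residual set $\mathcal G\subset\mathcal W$ on which the following hold.*

- **(G1)** *The vector $\beta=\mathbb E[gz]$ is nonzero, and every critical point of $\Phi_g$ on $S^{r+1}$ with nonzero value is non-degenerate.*
- **(G2)** *Among the directions of any two admissible equilibria, none is $\mathbf e$, no two are antipodal, and any three or fewer distinct ones have linearly independent weights.*
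- **(G3)** *Every admissible equilibrium is hyperbolic.*
- **(G4)** *For each $k\ge1$ and each sign, there is $b_k\in(-1,-1+1/k)$ such that $\mathbf e\cdot P\nabla\Phi_{g-f_q}(u)$ has that sign whenever $u\in S^r$ has bias $b_k$ and $q$ has masses at most $k$.*

*Proof.* We repeatedly combine the transversality theorem (T1) with Lemma 11, which lets us prescribe derivatives of potentials.

(G1) The condition $\beta\neq0$ is open and dense. A nonzero value of $\Phi_g$ forces $v\ne0$, because $g$ is centered. Where $\rho\ne0$, the critical point equations have surjective derivative in $g$, so (T1) applies. Where $\rho=0$, the spherical Hessian consists of its block on $S^r$ and the scalar $\partial_b^2\Phi_g-\Phi_g$. The block is generically invertible for the same reason. The scalar can be varied without changing the gradient, so it is generically nonzero.

(G2) Fix one of the finitely many patterns that specify which of the four neurons are active and which directions are equal, antipodal or equal to $\mathbf e$. Let $u_1,\dots,u_k$ be representatives, up to sign, of the non-polar directions, each of which occurs in one of the equilibria.

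Two active neurons of one equilibrium have different directions, since $\Phi_R$ equals $\lambda$ at one and $-\lambda$ at the other. Their Gram matrix is therefore invertible. The equations $\alpha_s=0$ then determine the active masses as $C^1$ functions of the directions and of the values of $\Phi_g$ there. After eliminating the masses, keep one equation $P\nabla\Phi_R(u_i)=0$ for each $i$.

This gives $kr$ equations in $kr$ unknowns. Perturbations $h$ with $\mathbb E[hz]=0$ and all $\Phi_h(u_i)=0$ leave the masses unchanged and vary these equations arbitrarily. Since $r\ge3$, linear dependence of three or fewer weights defines a finite union of submanifolds of positive codimension. Generically no solution lies on them.

If the pattern contains $\mathbf e$ or an antipodal pair, there is a further equation at a point $u^\sharp\in\{\mathbf e,-u_i\}$. Choose $h$ with $\nabla\Phi_h(u_i)=0$ for all $i$, and with $\beta_h=\mathbb E[hz]$ nonzero and orthogonal to the weights of the at most two antipodal pairs. We have $\nabla\Phi_h(u)+\nabla\Phi_h(-u)=(\beta_h,0)$ for every $u$. Thus $h$ changes neither the masses nor the first $kr$ equations, but it changes the tangential gradient at $u^\sharp$ by $(\beta_h,0)$. Locally we obtain $kr+1$ independent equations, so the pattern generically does not occur.

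(G3) The Jacobian is block triangular. One block is the Jacobian of the gradient system formed by the active neurons. Each dormant neuron contributes the scalar $2\alpha_s$ and the spherical Hessian of $s\Phi_R$ on $S^r$ at $u_s$. All blocks have real spectrum, so it suffices to show that they are invertible.

By (G2) we may assume that distinct directions are non-polar and not antipodal. The active equations $\nabla\Phi_R(u_s)=s\lambda u_s$ then have surjective derivative in $g$, so the active block is generically invertible. For a dormant direction that is not an active direction, append the equation $P\nabla\Phi_R(u_s)=0$, and then also $\alpha_s=0$. Surjectivity persists, so generically its Hessian is invertible and $\alpha_s\neq0$.

If a dormant direction equals the active one, then $\alpha_s=-2\lambda$. The Hessian at that direction can be varied arbitrarily without changing the active equations. It therefore generically avoids the singular matrices.

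(G4) For fixed $k$ and sign, the condition is open by compactness. For density, add to a polynomial $g$ a small multiple of $|z|^{2j}-\mathbb E|z|^{2j}$ with the desired sign, where $2j>\max(\deg g,1)$. All the residuals $R$ in question have this sign outside a fixed ball. If the bias $b$ of $u$ is close to $-1$, the half-space $\{u\cdot\tilde z>0\}$ misses that ball. Hence
$$\mathbf e\cdot P\nabla\Phi_R(u)=\mathbb E[R\,\mathbf 1_u\,(1-b\,u\cdot\tilde z)]$$
has the desired sign. ∎

**Lemma 4.** *Let $g\in\mathcal G$. Every orbit of (4) whose initial directions differ from $-\mathbf e$ converges to an admissible equilibrium. Two admissible equilibria with different energies have no direction in common, even up to sign.*

*Proof.* By (G4), the orbit stays in a compact set on which no direction is $-\mathbf e$. By (G3), every such set contains finitely many equilibria.

The energy is constant on the connected $\omega$-limit set, so the active neurons satisfy their equilibrium equations there. Moving a dormant direction onto the active one, if needed, produces an admissible equilibrium. Hence $(M_+u_+,M_-u_-)$ takes finitely many values on the limit set, and so it takes only one.

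On the limit set, the dormant directions therefore follow the gradient flows of the fixed functions $s\Phi_R$. By (T3) the set consists of equilibria, and it is a single point.

For the second claim, antipodal directions are excluded by (G2). If $q$ and $q'$ share a direction $u$, then $P\nabla\Phi_{f_q-f_{q'}}(u)=0$. At most three distinct directions are involved. By (G2) and Lemma 10(c), $f_q$ and $f_{q'}$ have the same coefficients, so the energies agree. ∎

### A.5 Avoiding Saddles

Let $q_g(t)$ be an ascent curve, with $t\ge0$, or a leg, with $t\in\mathbb R$. On a leg we normalize time, locally in $g$, so that the freed mass first reaches a small fixed value at $t=0$. Let $X$ be the vector field and $X_h$ its derivative with respect to $g$ in the direction $h$.

An *adjoint solution* is a covector $\psi(t)$ along the orbit satisfying $\dot\psi=-DX^\top\psi$ in coordinates. The pairing $\langle\psi,\dot q\rangle$ is constant. If it is zero, then
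$$\langle\psi(t),\partial_hq(t)\rangle=\int^t\langle\psi,X_h(q)\rangle\,dt',\tag5$$
where the integral starts at the beginning of the orbit. To see this, differentiate the left side. There is no boundary term for an ascent curve because its initial point is fixed. There is none for a leg because, by (T2), $\psi$ decays and $\partial_hq$ is bounded as $t\to-\infty$.

**Lemma 5.** *Suppose that $q_g$ converges to a hyperbolic equilibrium that is not a sink, for a non-meager set of $g\in\mathcal W$. Then there is a ball in $\mathcal W$ such that each $g$ in it has a nonzero, exponentially decaying adjoint solution with $\langle\psi,\dot q\rangle=0$ and*
$$\int\langle\psi,X_h(q)\rangle\,dt=0\qquad\text{for all }h\in\mathcal W.\tag6$$

*Proof.* Cover the pairs consisting of a link and such an equilibrium by countably many products $O\times N$, where $O$ is a ball and $N$ is a compact neighborhood as in (T2). For each integer $T$, the set of $g\in O$ with $q_g(t)\in N$ for all $t\ge T$ is relatively closed. These sets cover a non-meager set, so one of them contains a ball.

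Throughout that ball the orbit lies on the stable manifold, so $\partial_hq$ is bounded as $t\to\infty$. Choose $\psi\ne0$ annihilating the tangent space of the stable manifold, which contains $\dot q$. This $\psi$ decays exponentially, and (5) gives (6). ∎

**Lemma 6.** *For a residual set of $g\in\mathcal W$, each ascent curve converges to a non-degenerate local maximum of $s\Phi_g$ on $S^{r+1}$, and this maximum lies in $S^r$.*

*Proof.* Let $g\in\mathcal G$. The curve $(v,\rho,b)(t)$ starts at value zero with velocity $(s\beta/2,0,0)\ne0$. By (G1) it converges to a non-degenerate critical point with $s\Phi_g>0$. Since $\Phi_g$ vanishes at $v=0$, we have $|v(t)|\ge c\min(t,1)$. Also $b(t)=O(t^2)$.

At a critical point with $\rho\ne0$, Lemma 10(b) gives $\partial_b^2\Phi_g=\Phi_g$. The spherical Hessian of $s\Phi_g$, evaluated on the nonzero vector $P\mathbf e$, is then $s\Phi_g\,b^2\ge0$. A non-degenerate local maximum with positive value therefore has $\rho=0$.

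By Lemma 5, it remains to show that (6) forces $\psi=0$. Identify $\psi$ with a tangent vector $(\psi_v,\psi_\rho,\psi_b)$. Then $\psi_\rho(0)=0$ and $\psi_v(0)\perp\beta$.

We have $\Phi_h(v,\rho,b)=\mathbb E\,\Phi_h(v,0,b+\rho\zeta)$ with $\zeta\sim N(0,1)$. Hence (6) has the form required by Lemma 12. Let $\varphi(v,b)$ be smooth, even, 1-homogeneous and supported in $\{|v|\le|b|\le2|v|\}$, and set $F(v,\rho,b)=\mathbb E\,\varphi(v,b+\rho\zeta)$. Lemma 12, applied to $\epsilon\varphi(v/\epsilon,b)$, gives
$$\int_0^\infty\big[\psi_v\cdot\nabla_vF+\epsilon\psi_\rho\partial_\rho F+\epsilon\psi_b\partial_bF\big]\big(v(t)/\epsilon,\rho(t),b(t)\big)\,dt=0.\tag7$$
The support condition gives $|\nabla F|\le Ce^{-c|v|^2}$ for $|\rho|,|b|\le1$. Times beyond any fixed $t_0>0$ therefore contribute $O(e^{-c/\epsilon^2})$. On the remaining interval we rescale time by $\epsilon$ and use dominated convergence.

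First take $\varphi=(\xi\cdot v)(\beta\cdot v)k(b/|v|)/|v|$, where $\xi\perp\beta$ and $k\ge0$ is even and nonzero. Along the ray spanned by $s\beta$, the vector $\nabla_vF(\cdot,1,0)$ is a nonzero multiple of $\xi$ with constant sign. Dividing (7) by $\epsilon$ and letting $\epsilon\to0$ gives $\xi\cdot\psi_v(0)=0$. Thus $\psi_v(0)=0$.

Next take $\varphi=(\beta\cdot v)k(b/|v|)$, where $k$ is odd, nonzero and nonnegative on $(0,\infty)$. Then $F$ is odd in $b$, so $|\nabla_vF|\le C|b|e^{-c|v|^2}$ for $\rho\ge\frac12$. The first term of (7) is therefore $O(\epsilon^3)$. Along the same ray,
$$\partial_bF(v,1,0)=(\beta\cdot v)\,\mathbb E[\zeta k(\zeta/|v|)]$$
is nonzero with constant sign. Dividing (7) by $\epsilon^2$ gives $\psi_b(0)=0$. Hence $\psi(0)=0$, and so $\psi=0$. ∎

**Lemma 7.** *Let $O\subset\mathcal W$ be an open set on which the itinerary has been constructed up to an equilibrium $q^\circ\in\{q^0,q^1\}$ and does not end there. For a residual set of $g\in O$, the leg from $q^\circ$ converges to a sink of its face.*

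*Proof.* Let $F$ be the face on which the dormant masses of $q^\circ$ vanish, and let $2\alpha>0$ be the unstable eigenvalue along the leg. By (G2) we may restrict to the open dense subset of $O$ on which $u^\circ_+$ and $u^\circ_-$ have independent weights.

**Step 1: both directions move.** Normalize the unstable eigenvector so that its component in the freed mass is one. Denote its other components by primes, and let $f'$ be the corresponding variation of $f_q$. If $S_s\prec0$ is the spherical Hessian of $s\Phi_R$ at $u^\circ_s$, then
$$(2\alpha-S_s)u_s'=-sP\nabla\Phi_{f'}(u^\circ_s).\tag8$$
On the first leg $f'=\sigma_{u_+^\circ}$, so both $u'_s$ are nonzero by Lemma 10(c). On the second leg,
$$f'=\mathbf 1_{u_+^\circ}\,(M_+'u^\circ_++M_+u_+')\cdot\tilde z-\sigma_{u_-^\circ}.$$
If $u_+'$ were zero, (8) would again contradict Lemma 10(c).

Suppose that $u_-'=0$. Perturb the Hessian of the potential at $u^\circ_+$ by a symmetric matrix $S$, keeping the gradients at $u^\circ_\pm$ fixed. This preserves $q^\circ$ and $\alpha$. To first order it changes $(u'_+,M'_+)$ by $(2\alpha-A_+)^{-1}(Su_+',0)$, where $A_+$ is the active block of the Jacobian. These changes fill a space of dimension $r$.

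The matrix $\mathbb E[\mathbf 1_{u^\circ_+}\mathbf 1_{u^\circ_-}\tilde z\tilde z^\top]$ is positive definite. Hence the changes of $(u'_+,M'_+)$ that do not affect the right side of (8) for $s=-$ form a line. Some arbitrarily small $S$ therefore makes $u'_-\ne0$.

Thus $u'_\pm\ne0$ on an open dense subset of $O$, and we work in a small ball inside it. Put $\Sigma(g)=\{\pm u^\circ_+,\pm u^\circ_-\}$. The unstable manifold is a $C^1$ curve. We can therefore normalize time so that, for $t\le0$, both directions avoid $\Sigma$ and $|u_s(t)-u_s^\circ|$ has positive derivative.

**Step 2: the leg generically never meets $\Sigma$.** Write an adjoint solution as $\psi=(\pi_s,p_s)$, dual to $(u_s,M_s)$, with $p_-=0$ on the first leg. Then
$$\langle\psi,X_h\rangle=\sum_s\Psi_s\cdot\nabla\Phi_h(u_s),\qquad\Psi_s=s(\pi_s+2M_sp_su_s).\tag9$$

Let $\tau(g)\in(0,\infty]$ be the first time at which a direction lies in $\Sigma(g)$. This function is lower semicontinuous, so it is continuous on a residual set by (T5). Suppose that $g$ is a point of continuity with $\tau<\infty$, and that $u_s(\tau)=\pm u^\circ_{s'}$. In a chart, let $E(g,t)\in\mathbb R^r$ be the difference of the two sides. We claim that $DE$ is onto at $(g,\tau)$.

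Let a covector $\xi$ annihilate the range of $DE$. Let $\psi$ be the adjoint solution whose value at $\tau$ is $\xi$ acting on the coordinate $u_s$. The derivative of $E$ in $t$ gives $\langle\psi,\dot q\rangle=0$.

The equilibrium moves by $\partial_hq^\circ=-A^{-1}X_h(q^\circ)$, where $A$ is its Jacobian in $F$. Let $\xi'$ be $\pm\xi$ acting on the coordinate $u_{s'}$. By (5), the derivative of $E$ in $g$ gives
$$\int_{-\infty}^\tau\langle\psi,X_h\rangle\,dt+\langle A^{-\top}\xi',X_h(q^\circ)\rangle=0\qquad\text{for all }h.$$
By (9) this has the form $\int\nabla\Phi_h\cdot d\nu=0$. The integral term puts no mass on $\Sigma$, by the definition of $\tau$. The second term consists of atoms at $u^\circ_\pm$.

The last statement of Lemma 12 now shows that the direction components of $A^{-\top}\xi'$ vanish. If $F$ has an active neuron, let $p$ be the remaining mass component. The mass component of $\xi'$ is zero and also equals $-2M_+\|\sigma_{u_+^\circ}\|^2p$, so $p=0$. Hence $\xi'=0$ and $\xi=0$, which proves the claim.

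Each coincidence at time $\tau$ thus imposes $r>1$ independent equations on the single unknown $t$. By (T1), there are $\epsilon>0$ and links arbitrarily close to $g$ with no coincidence in $(\tau-\epsilon,\tau+\epsilon)$. This contradicts the continuity of $\tau$ at $g$. So $\tau=\infty$ on a residual set.

**Step 3: identity (6) is impossible.** Let $g\in\mathcal G$ have $\tau=\infty$. The energy strictly decreases along the leg. By Lemma 4, the leg converges to a hyperbolic equilibrium whose directions lie outside $\Sigma$. A small neighborhood of $\Sigma$ is therefore visited only by the initial arcs of $u_+$ and $u_-$.

Suppose that $\psi$ is as in Lemma 5. Fix $s$, put $D(\theta)=|\theta/|\theta|-u^\circ_s|$, and let $\Xi(t)=\int_{-\infty}^t\Psi_s$. Apply Lemma 12 to the even extension of $(\xi\cdot\theta)\chi(D(\theta))$, where $\xi\in\mathbb R^{r+1}$ and $\chi$ is smooth, constant near zero and of small support. Integration by parts gives
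$$\int\chi'(D(u_s))\Big[(\xi\cdot u_s)\,\Psi_s\cdot\nabla D(u_s)-(\xi\cdot\Xi)\,\tfrac{d}{dt}D(u_s)\Big]dt=0 .$$
Here $\xi$ and $\chi'$ are arbitrary, and $D(u_s)$ has positive derivative. It follows that $\Xi=c(t)u_s$ for all sufficiently negative $t$.

Differentiating this identity and taking tangential parts gives $s\pi_s=c\,\dot u_s$. By (T2), $|c(t)|=|\Xi(t)|\le C|\psi(t)|$. Since $\dot u_s\to0$, we conclude that $\pi_\pm(t)=o(|\psi(t)|)$ as $t\to-\infty$.

Take a subsequential limit of $\psi(t_k+\cdot)/|\psi(t_k)|$ with $t_k\to-\infty$. It is a nonzero solution of the constant adjoint equation at $q^\circ$. It has $\pi_\pm\equiv0$ and annihilates the unstable eigenvector. On the second leg, its equation for $\pi_+$ reads
$$0=p_+\,\partial_{u_+}\dot M_+=-2M_+^2\,p_+\,P\nabla\Phi_{\sigma_{u^\circ_+}}(u^\circ_+),$$
so $p_+=0$ by Lemma 10(c).

On either leg, only the component dual to the freed mass remains. It vanishes because the eigenvector is annihilated. This is a contradiction, and Lemma 5 completes the proof. ∎

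### A.6 Making a Sink Firm

**Lemma 8.** *In the setting of Lemma 7, let $g\in\mathcal G\cap O$ have a leg that converges to a sink $q^*$. There are links in $\mathcal G$, arbitrarily close to $g$ in $L^2$, for which the earlier part of the itinerary persists and the leg converges to a firm sink.*

*Proof.* **Active neurons.** For each active neuron of $q^*$, add $sK\ell^2h_s$ to $g$, where $h_s$ is the function of Lemma 13 for $u^*_s$. We first choose $K$ large and then $\ell$ small.

This perturbation has $L^2$ norm $O(K\sqrt\ell)$. By Lemma 4, the directions of the earlier equilibria differ from $\pm u^*_s$, so its potential is $C^2$-small near them. The earlier part of the itinerary therefore persists. By (1), the new leg enters and remains in any prescribed small trapping neighborhood $N$ of $q^*$.

By Lemma 7, after a further perturbation of $\mathcal W$-norm at most $\ell^2$, the link lies in $\mathcal G$ and the leg converges to a sink in $N$. This sink has the same active neurons as $q^*$, since a dormant mass is either fixed at zero by the face or has $\alpha_s<0$ throughout $N$.

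Let $y$ collect the active variables of the new sink, using geodesic normal coordinates about $u^*_s$ and the differences $M_s-M_s^*$. The old energy has a non-degenerate minimum in these variables, so $y\cdot\nabla\mathcal E\ge c|y|^2$ on $N$. By Lemma 13(a) and (c), the perturbation lowers this radial derivative by at most $CK\ell^2|y|$. The new energy is stationary at $y$. Therefore $|y|\le CK\ell^2=o(\ell)$.

By Lemma 13(b), the spherical Hessian of $s\Phi_R$ on $S^{r+1}$ at each active direction is now at most $C-cK$. The constants do not depend on $K$ once $\ell$ is small. For large $K$, the inequality of Definition 1 holds at all active directions.

**A dormant neuron.** If the new sink has a dormant neuron, its direction is not the active direction. Indeed, the active direction is now a strict local minimum of the function that the dormant neuron ascends. By (G2), the two directions are not antipodal either.

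Repeat the construction at the dormant direction with new values of $K$ and $\ell$. This perturbation is $O(K\ell^2)$ in $C^2$ near the active direction. The active variables therefore move by $O(K\ell^2)$ and keep their strict Hessian inequality. Apply the radial estimate above with $-s\Phi_R$ in place of $\mathcal E$. It shows that the dormant direction also moves by $O(K\ell^2)$, and Lemma 13(b) gives the remaining inequality. ∎

### A.7 Proof of Theorem 1

Any ball in $L^2_0$ contains a nonempty open subset of $\mathcal W$. Choose in it a link from $\mathcal G$ that satisfies Lemma 6. Then $q^0$ is firm, and $\alpha_\pm(q^0)\ne0$ by (G3).

By (G2) and Lemma 11, we can change the value of the potential at $u^0_+$ while fixing both tangential gradients and the value at $u^0_-$. We may therefore assume $\alpha_+(q^0)\ne\alpha_-(q^0)$, which gives (I0).

If the itinerary does not end there, Lemmas 7 and 8 give (I1) without leaving the ball, with $\alpha_-(q^1)\ne0$ by (G3). If necessary, a second application gives (I2). Hence links with an itinerary are dense in $L^2_0$.

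These links form an open subset of $\mathcal W$. The set $\mathcal P$ of polynomials among them is therefore dense in $L^2_0$ and open in each degree.

Let $\mathcal U$ be the union, over all $g$ with an itinerary, of the open $L^2_0$ balls about $g$ of radius $\eta/2$, with $\eta$ from Lemma 2. This set is open and dense.

Suppose that the true link $g'$ lies in the ball about $g$. By Lemma 9, with probability at least $0.99$ the initialization satisfies the hypothesis of Lemma 2 and the data are $\eta/2$-accurate for $g'$. By (1) they are then $\eta$-accurate for $g$, so Lemma 2 gives both conclusions. If $g'\in\mathcal P$ and $n=\infty$, take $g=g'$ and use the last statement of Lemma 2. ∎

## Appendix B Transfer Learning

*Proof of Corollary 1.* Take the polynomials in $\mathcal P$ of degree at most $p$ that are within $\varepsilon$ of $g_0$. For large $p$ they form a nonempty open set.

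The expected Hessian of $g_0$ is $\sqrt{2/r}\,I$. That of $g$ differs from it by at most $\sqrt2\,\varepsilon$ in operator norm. Hence $\kappa\le2$, and this remains true after normalizing $g$.

Let $\Pi$ be an orthogonal projection of rank at most two in $\mathbb R^d$. Then
$$\big\|\mathbb E[g_0(Ux)\mid\Pi x]\big\|^2=\|\Pi U^\top U\Pi\|_F^2/r\le2/r .$$
Every function of $\Pi x$ is therefore at distance at least $\sqrt{1-2/r}$ from $g_0(Ux)$.

Elements of $\mathcal N_2$ are such functions, which proves the first claim. Replacing each $u_j$ by $\bar u_{s_j}$ turns a head into such a function, and by (1) changes it by at most $\varepsilon\sum_j|c_j|$. This proves the second claim. For $n=\infty$ the limiting features have only two directions, which proves the third. ∎

## Appendix C Training Without Weight Decay

*Proof of Theorem 2.* Ascent curves do not depend on $\lambda$. By Lemma 6 and (G2), applied with any fixed positive weight decay, choose $g_1\in\mathcal W$ with invertible $H$ whose ascent curves converge to non-degenerate maxima $u^0_\pm\in S^r$ with independent weights. Set
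$$g=g_1+K\ell(h_+-h_-),$$
where $h_s$ is the function of Lemma 13 for $u^0_s$. We choose $K$ large, then $\ell$ small, and then $\eta$ and $\delta$ small. Assume that the data are $\eta$-accurate for $g$ and that $|Uw_j|\le\eta|w_j|$ initially.

Let $D$ denote geodesic distance from $u^0_s$. By Lemma 13, for a fixed small $D_0$,
$$\partial_D(s\Phi_g)\le-cD\quad\text{for }\ell\le D\le D_0,\qquad\partial_D(s\Phi_g)\le-cK\quad\text{at }D=\ell.$$
The ascent curves of $g_1$ reach $D<D_0$ in finite time. They have $\rho\ne0$ throughout, since $\{\rho=0\}$ is invariant. The added potential is therefore $C^2$-small near these segments.

As in the alignment step of Lemma 2, all neurons of sign $s$ enter the cap $\{D\le\ell\}$ within a fixed time, while the total mass is still small. This is uniform in $\lambda\ge0$, because weight decay does not enter the direction equation in (2) and only reduces the growth of the masses. No neuron can leave its cap while $M+\eta(1+M)<cK$.

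While the neurons are in the caps, the linear independence of $\sigma_{u^0_+}$ and $\sigma_{u^0_-}$ gives $\|f\|\ge cM$. Also $|\Phi_g|\le\|g_1\|+2K\ell\le C$ on the sphere. By (2) and (3),
$$\dot M\le2\big(\langle g,f\rangle-\|f\|^2+\eta M(1+M)\big)\le2M(C-cM).$$
Hence $M\le C_1$, with $C_1$ independent of $K$, $\ell$ and $\lambda$. Choose $K$ with $cK>C_1+1$. The caps are then never left, and $\|f_t\|\le C_1$ for all $t$.

There is a set of Gaussian measure at least $c\ell$, near the kink of $u^0_+$ and away from the kink of $u^0_-$, on which $|h_+-h_-|\ge c\ell^{-2}$. Thus $\|g\|\ge cK\ell^{-1/2}-\|g_1\|$, which exceeds $C_1/\varepsilon$ for small $\ell$. Integration by parts shows that the expected Hessian of $h_s$ is $O(\ell)$, so $H$ remains invertible.

Multiplying the labels, the masses and $\lambda$ by a common constant only rescales time in (2). The conclusion therefore holds for all data that are sufficiently accurate for $g/\|g\|$. By (1) and Lemma 9, it holds on an $L^2_0$ ball about $g/\|g\|$. This ball contains polynomials of norm one with invertible $H$. ∎

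## Appendix D Concentration Lemmas

**Lemma 9.** *Fix the true link $g\in L^2_0$ and $\eta>0$. There are $c,C$ such that, if $d\ge C$, $n\ge Cd$ and $m\le e^{cd}$, then with probability at least $0.99$ the data are $\eta$-accurate for $g$ and $|Uw_j|\le\eta|w_j|$ for all $j$.*

*Proof.* The second statement follows from concentration on the sphere and a union bound.

For the first, we must control averages of $a\cdot(\xi\cdot\tilde x)\sigma'(u\cdot\tilde x)$ over unit vectors $\xi,u,u'$, where $a$ is $y$ or $\sigma_{u'}$. Replace $a$ and $\xi\cdot\tilde x$ by zero when their absolute values exceed $B$.

The resulting functions are products of three bounded VC-subgraph classes of dimension $O(d)$. The standard VC bound gives an expected uniform deviation of $O(B^2\sqrt{d/n})$. Almost surely at most $d$ samples lie on any hyperplane, so the choice of $\sigma'(0)$ contributes at most $B^2d/n$.

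By Cauchy–Schwarz, the truncation error is controlled by the second moments of $y$ and of unit linear forms, and by the parts of these moments above level $B$. For $y$, Markov's inequality bounds the empirical versions by a constant times their expectations. For linear forms, write
$$(\xi\cdot\tilde x)^2\mathbf 1_{|\xi\cdot\tilde x|>B}=(\xi\cdot\tilde x)^2-(\xi\cdot\tilde x)^2\mathbf 1_{|\xi\cdot\tilde x|\le B}.$$
The first term concentrates uniformly because the sample covariance is within $O(\sqrt{d/n})$ of the identity. The second concentrates by the VC bound. Choose $B$ large, and then $n/d$ large. ∎

## Appendix E Additional Technical Lemmas

### E.1 Potentials

Let $\gamma$ and $\Gamma$ be the standard Gaussian density and distribution function.

**Lemma 10.**

*(a) If $h$ and $\nabla h$ are in $L^2$, then $\Phi_h$ is $C^2$ away from the origin. On the unit sphere its Hessian has norm at most $C(\|h\|+\|\nabla h\|)$, with $C$ absolute. The function $(u,u')\mapsto\mathbb E[\sigma_u\sigma_{u'}]$ is $C^2$.*

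*(b) For $h\in\mathcal W$ we have $\partial_\rho\Phi_h=\rho\,\partial_b^2\Phi_h$. At $\rho=0$, the mixed second derivatives involving $\rho$ vanish and $\partial_\rho^2\Phi_h=\partial_b^2\Phi_h$.*

*(c) Let $u_1,\dots,u_k\in S^r$ have linearly independent weights, and let $f=\sum_ic_i\sigma_{u_i}$. If $P\nabla\Phi_f(u_1)=0$, then all $c_i$ are zero.*

*Proof.* (a) Let $h$ be a polynomial. Put $y=w\cdot x/|w|$ and $t=-b/|w|$. Differentiation gives
$$\nabla^2\Phi_h(\theta)=|w|^{-1}\gamma(t)\,\mathbb E[h\,\tilde x\tilde x^\top\mid y=t].\tag{10}$$
For a unit vector $\xi$, let $F=h\,(\xi\cdot\tilde x)^2$. If $t\ge0$, then
$$\gamma(t)\,\mathbb E[F\mid y=t]=\mathbb E[(yF-\partial_yF)\mathbf 1_{y>t}].$$
For $t<0$ we use the other half-line. Hölder's inequality bounds this by $C(\|h\|+\|\nabla h\|)\Gamma(-|t|)^{1/4}$.

On the sphere $|w|^{-1}=\sqrt{1+t^2}$. So (10) is uniformly bounded and extends continuously by zero to the poles. The general case follows because polynomials are dense in the Gaussian Sobolev space.

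The map $u'\mapsto\sigma_{u'}$ is continuous into that space, and the mixed derivative $\mathbb E[\mathbf 1_u\mathbf 1_{u'}\tilde x\tilde x^\top]$ is continuous. This gives the last claim.

(b) Use Gaussian integration by parts in the irrelevant coordinate, together with (10).

(c) Integrate by parts in directions orthogonal to $v_1$. This shows that the weight part of $\nabla\Phi_{\sigma_{u_i}}(u_1)$ equals $\mathbb E[\mathbf 1_{u_1}\mathbf 1_{u_i}]\,v_i$ modulo $v_1$. The coefficient is positive, so $c_i=0$ for $i\ne1$. Finally, with $t=b_1/|v_1|$,
$$\nabla\Phi_{\sigma_{u_1}}(u_1)=\Gamma(t)u_1+|v_1|\gamma(t)\mathbf e .$$
This is not parallel to $u_1$, so $c_1=0$. ∎

**Lemma 11.** *Let $u_1,\dots,u_k\in S^r$ be non-polar and distinct up to sign. For a centered polynomial $h$, one can independently prescribe $\mathbb E[hz]$, the gradients $\nabla\Phi_h(u_i)\in\mathbb R^{r+1}$, and the Hessians $\nabla^2\Phi_h(u_i)$ on $u_i^\perp\subset\mathbb R^{r+1}$. At any single point of $S^{r+1}$ with $v\ne0$ and $\rho\ne0$, one can prescribe the gradient.*

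*Proof.* By (10), a linear relation among the first list of functionals gives a signed measure with Gaussian tails and vanishing moments. Such a measure is zero. It is the Gaussian density times
$$\xi_0\cdot\tilde z+\sum_i(\xi_i\cdot\tilde z)\mathbf 1_{u_i}+\sum_iQ_i(\tilde z)\,\mathrm{Dirac}(u_i\cdot\tilde z),$$
where $Q_i$ is a quadratic form on $u_i^\perp$ and the constant term accounts for centering.

The hyperplanes are distinct, so each $Q_i$ vanishes. Crossing the $i$-th hyperplane changes the affine piece by $\xi_i\cdot\tilde z$, so $\xi_i=0$. Then $\xi_0=0$.

For the last claim, a relation would make $(\xi_v\cdot z+\xi_b)\Gamma(t)+\xi_\rho\gamma(t)$ constant in $z$, where $t=(v\cdot z+b)/|\rho|$. Consider lines parallel to $v$. Letting $t\to-\infty$ shows that the constant is zero. Letting $t\to+\infty$ shows that $\xi_v=0$ and $\xi_b=0$. Hence $\xi_\rho=0$. ∎

**Lemma 12.** *Let $\nu$ be a finite $\mathbb R^{r+1}$-valued measure on $S^r$ such that $\int\nabla\Phi_h\cdot d\nu=0$ for all $h\in\mathcal W$. Then $\int\nabla\varphi\cdot d\nu=0$ for every smooth, even, positively 1-homogeneous $\varphi$ on $\mathbb R^{r+1}\setminus\{0\}$ that vanishes near the poles. In particular, if $u$ is non-polar and $\nu(\{-u\})=0$, then $\nu(\{u\})$ is parallel to $u$.*

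*Proof.* Put $J(y)=\int\mathbf 1\{u\cdot y>0\}\,y\cdot d\nu(u)$. The hypothesis says that $J(\tilde z)$ is orthogonal to $L^2_0$, so it equals a constant $c_0$ almost everywhere. By homogeneity, $J(y)=c_0\,\mathbf e\cdot y$ for almost every $y$ with $\mathbf e\cdot y>0$. Also $J(y)-J(-y)=y\cdot\nu(S^r)$ almost everywhere.

By (T4), $\varphi(u)=\int_{S^r}\sigma(u\cdot y)\chi(y)\,dy$ for a continuous even function $\chi$. Therefore
$$\int\nabla\varphi\cdot d\nu=\int_{\mathbf e\cdot y>0}\chi(y)\big(J(y)+J(-y)\big)\,dy=\big(2c_0\mathbf e-\nu(S^r)\big)\cdot\nabla\varphi(\mathbf e)=0 .$$

For the last claim, take $\xi\perp u$. Use the even extension of $\xi\cdot\theta$ multiplied by a cutoff to the cone of angle $\epsilon$ about $u$. Its gradient stays bounded as $\epsilon\to0$, so dominated convergence gives $\xi\cdot\nu(\{u\})=0$. ∎

**Lemma 13.** *Let $u^*=(v^*,b^*)\in S^r$ be non-polar. Put $\hat v=v^*/|v^*|$ and $t^*=-b^*/|v^*|$. For small $\ell>0$ define*
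$$h(z)=\frac{\Theta''(\hat v\cdot z)}{\gamma(\hat v\cdot z)},\qquad\Theta(t)=e^{-(t-t^*)^2/2\ell^2}.$$
*Then $h\in\mathcal W$ and $\|h\|\le C\ell^{-3/2}$. Let $D$ be geodesic distance from $u^*$. With constants independent of $\ell$, the following hold on the unit sphere.*

*(a) We have $0\le\Phi_h\le1$, and $\Phi_h=O(\ell)$ in $C^2$ outside any fixed neighborhood of $\pm u^*$.*

*(b) Where $D=o(\ell)$, the spherical Hessian of $\Phi_h$ is at most $-c\ell^{-2}$.*

*(c) For a fixed $D_0>0$, we have $\partial_D\Phi_h\le C$ for $D\le D_0$ and $\partial_D\Phi_h\le0$ for $\ell\le D\le D_0$. At $D=\ell$ we have $\partial_D\Phi_h\le-c/\ell$.*

*Proof.* We have $\mathbb Eh=\int\Theta''=0$ and $\|h\|^2=\int(\Theta'')^2/\gamma=O(\ell^{-3})$. For $\ell<1$ the gradient of $h$ is bounded, so $h\in\mathcal W$.

Write $w=\omega\hat v+w^\perp$ with $w^\perp\perp\hat v$. Two integrations by parts and a Gaussian convolution give
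$$\Phi_h(w,b)=\frac{\ell\omega^2}{\sqrt V}\exp\Big(-\frac{A^2}{2V}\Big),\qquad V=\ell^2\omega^2+|w^\perp|^2,\quad A=\omega t^*+b .$$
The function $V^{-1/2}e^{-A^2/2V}$ is smooth on $\{V\ge0\}$ away from $V=A=0$. On the sphere, $(w^\perp,A)$ vanishes only at $\pm u^*$. This proves (a).

Near $u^*$, use the chart $Y=(w^\perp,A)/\omega$. It maps great circles through $u^*$ to lines through the origin, and $|Y|\asymp D$. In this chart $\Phi_h=\omega\,k(Y/\ell)$, where
$$k(Y_1,Y_2)=(1+|Y_1|^2)^{-1/2}\exp\Big(-\frac{Y_2^2}{2(1+|Y_1|^2)}\Big).$$
Since $\nabla k(0)=0$ and $\nabla^2k(0)=-I$, (b) follows. Finally,
$$Y\cdot\nabla\log k=-\frac{|Y_1|^2}{1+|Y_1|^2}-\frac{Y_2^2}{(1+|Y_1|^2)^2}\le-\tfrac14\min(1,|Y|^2).$$
Hence $\partial_D\log\Phi_h\le C-cD^{-1}\min(1,D^2/\ell^2)$. At $D=\ell$ we also have $\Phi_h\ge c$. These two bounds give (c). ∎

### E.2 Classical Results

**(T1) Parametric transversality [21].** Let $F(g,y)\in\mathbb R^k$ be $C^1$, with $g$ in an open subset of a separable Banach space and $y$ in a second-countable manifold of dimension $j\le k$. Suppose $DF$ is onto at every zero. Then, for a residual set of $g$, all zeros of $F(g,\cdot)$ are non-degenerate if $j=k$, and there are none if $j<k$. Local applications are combined using a countable cover.

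**(T2) Stable manifolds and exponential dichotomies [21, 22].** Consider a vector field that is $C^1$ jointly in the state and a parameter. A hyperbolic equilibrium depends on the parameter in a $C^1$ way. It has a compact neighborhood, uniform for nearby parameters, in which the orbits that remain for all positive times form the $C^1$ local stable manifold. In the supremum norm, these orbits are $C^1$ functions of the parameter and of their initial stable coordinate. An adjoint solution along such an orbit that annihilates the tangent space of the stable manifold satisfies $|\psi(t')|\le Ce^{-c(t'-t)}|\psi(t)|$ for $t'\ge t$. The same statements hold for unstable manifolds with time reversed.

**(T3) Limit sets [24, Sections 5 and 6].** The $\omega$-limit set of a bounded orbit is compact, connected and internally chain transitive. If the flow on it has a strict Lyapunov function that takes finitely many values at equilibria, then it consists of equilibria.

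**(T4) Cosine transform [25].** Every smooth even function on $S^r$ equals $u\mapsto\int_{S^r}|u\cdot y|\chi(y)\,dy$ for some continuous even function $\chi$.

**(T5) Baire's theorem on semicontinuity.** A lower semicontinuous function from an open subset of a Banach space to $[0,\infty]$ is continuous at a residual set of points.
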